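\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bff}{\mathbf f}
\newcommand{\by}{\mathbf y}
\newcommand{\e}{\varepsilon}
\newcommand{\tB}{\tilde B}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

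\title{Mixed and componentwise condition numbers for a linear function of the
solution of the equality constrained least squares problem without rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixed and componentwise condition numbers of a linear function $Lx$
of the solution of the least squares problem with equality constraints (LSE). Both
of the usual rank conditions are dropped, and perturbations may change the ranks.
We first determine when $Lx$ is well posed, meaning that under all small
componentwise perturbations the constraints stay consistent and all solutions give
the same $Lx$. For well-posed data we obtain an explicit expression which is always
a lower bound for the condition number, and equals it wherever $Lx$ is
differentiable. A polynomial-time test on the matrices then decides among three
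cases. In the first, $Lx$ is differentiable for all well-posed right-hand sides. In
the second, the condition number is finite for all of them, but $Lx$ is
nondifferentiable for almost all. In the third, the condition number is infinite for
almost all. In the second case it is NP-hard to approximate the condition number
within a factor $2^{n^c}$, for any fixed $c$, where $n$ is the number of unknowns.
Finally, the whole minimum norm solution has a finite condition number for all
right-hand sides exactly when two ranks equal the corresponding term ranks, and we
give its value in that case.
\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$, $C\in\R^{p\times n}$, $b\in\R^m$ and $d\in\R^p$, the
least squares problem with equality constraints is
\begin{equation}\label{eq:lse}
\mbox{LSE}:\qquad \min_{x\in\R^n}\|Ax-b\|_2\quad\mbox{subject to}\quad Cx=d.
\end{equation}
Put $q=p+m$, $B=\left[\begin{smallmatrix}C\\A\end{smallmatrix}\right]$ and
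$h=\left[\begin{smallmatrix}d\\b\end{smallmatrix}\right]$. The problem is usually
studied under the rank conditions
\begin{equation}\label{eq:rank}
\rank(C)=p,\qquad \rank(B)=n,
\end{equation}
which make the solution unique \cite{Bjorck,CoxHigham}. It is then
\begin{equation}\label{eq:x}
x=\cK b+C_A^\dagger d,\qquad \cK=(A\cP)^\dagger,\quad \cP=I_n-C^\dagger C,\quad
C_A^\dagger=(I_n-\cK A)C^\dagger,
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse. Formula \eqref{eq:x} makes sense
for all data. It gives the shortest vector that minimizes $\|Ax-b\|_2$ among the
minimizers of $\|Cx-d\|_2$ \cite{Bjorck,Elden}. Whatever the ranks, a vector $x$
solves \eqref{eq:lse} if and only if there is $s=(\lambda,r)\in\R^p\times\R^m$ with
\begin{equation}\label{eq:aug}
\cA(B)\begin{bmatrix}s\\x\end{bmatrix}:=
\begin{bmatrix}\Sigma&B\\B^\top&0\end{bmatrix}\begin{bmatrix}s\\x\end{bmatrix}
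=\begin{bmatrix}h\\0\end{bmatrix},\qquad \Sigma=\diag(0_p,I_m).
\end{equation}

The general theory of condition numbers is due to Rice \cite{Rice}. For sparse or
badly scaled data it is natural to measure the perturbation entry by entry
\cite{Skeel}. This leads to the mixed and componentwise condition numbers of Gohberg
and Koltracht \cite{GK}. Fix $L\in\R^{k\times n}$ and a norm $\|\cdot\|_\cY$ on
$\R^k$, and let
\begin{equation}\label{eq:kappa}
\Psi(B,h)=L(\cK b+C_A^\dagger d),\qquad
\kappa=\limsup_{\e\downarrow0}\
\sup_{\substack{|\Delta B|\le\e|B|\\|\Delta h|\le\e|h|}}
\frac{\|\Psi(B+\Delta B,h+\Delta h)-\Psi(B,h)\|_\cY}{\e}.
\end{equation}
The value $\kappa=\infty$ is allowed. The mixed and componentwise condition numbers
correspond to suitably scaled infinity norms on $\R^k$.

For full rank problems without constraints, exact expressions were found by Cucker,
Diao and Wei \cite{CDW}, and by Baboulin and Gratton \cite{BG}, who used dual
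techniques to treat $Lx$. The main theorem of Diao \cite{Diao} states that, under
\eqref{eq:rank},
\begin{equation}\label{eq:diao}
\kappa=\left\|[\,MD_A\ \ ND_C\ \ \cK D_b\ \ C_A^\dagger D_d\,]^\top L^\top\right\|_{\cY^*,1}.
\end{equation}
Here $D_X=\diag(\vect(X))$, the operator norm is induced by the dual norm
$\|\cdot\|_{\cY^*}$ and the $1$-norm, and, with $r=b-Ax$,
\[
M=(\cK\cK^\top)\otimes r^\top-x^\top\otimes\cK,\qquad
N=x^\top\otimes C_A^\dagger+(\cK\cK^\top)\otimes(r^\top AC_A^\dagger).
\]
Wang, Li and Yang \cite{WLY} treat indefinite problems, again with a nonsingular
augmented matrix. Normwise perturbation bounds for rank deficient LSE were given by
Wei \cite{Wei}. The condition numbers for singular problems that we know of keep the
rank fixed. Ahmad and Khatun \cite{AK} bound the mixed and componentwise condition
numbers of rank deficient least squares problems under rank-preserving
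perturbations, and constant rank is also assumed in \cite{DV,Zeng}. Rounding errors,
however, respect the zero pattern and need not respect the rank.

In this paper we remove \eqref{eq:rank} and admit every perturbation in
\eqref{eq:kappa}. The results are as follows.
\begin{itemize}
\item We compute a set $J$ of columns and a set $W$ of constraints such that $Lx$ is
well posed exactly when $L$ vanishes on $J$ and $d$ vanishes on $W$
(Lemma~\ref{lem:well}).
\item For well-posed data, let $\kappa^\circ$ be the right side of \eqref{eq:diao}
with the columns $J$ and the rows $W$ given zero weight in $D_A$ and $D_C$. Then
$\kappa\ge\kappa^\circ$, with equality wherever $\Psi$ is differentiable. We give
necessary and sufficient conditions, in the form of linear systems, for $\kappa$ to
be finite and for $\Psi$ to be differentiable for all well-posed right-hand sides.
When a condition fails, the property fails for almost every $b$
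(Theorem~\ref{thm:main}).
\item The whole minimum norm solution, which need not be well posed in this sense,
has finite $\kappa$ for all $h$ exactly when the ranks of $C$ and $B$ equal their
term ranks. In that case $\kappa$ has an explicit expression
(Theorem~\ref{thm:min}).
\item When only the condition for finiteness holds, approximating $\kappa$ within
$2^{n^c}$ is NP-hard (Theorem~\ref{thm:hard}). So, unless P${}={}$NP, no efficiently
computable formula covers all finite condition numbers.
\end{itemize}
Under \eqref{eq:rank} the sets $J$ and $W$ are empty, and Theorem~\ref{thm:main}
gives \eqref{eq:diao}. Without \eqref{eq:rank}, formula \eqref{eq:diao} can be wrong
even at a point of differentiability.

Section~\ref{sec:cond} contains the theory. Section~\ref{sec:ex} works out examples
of the three cases, and Section~\ref{sec:con} lists what remains open.

\section{Mixed and componentwise condition numbers for rank deficient LSE}\label{sec:cond}

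A \emph{perturbation} of a matrix or vector always has the same zero pattern.
Continuity and differentiability refer to the nonzero entries as variables. We write
$X[R,Q]$ for a submatrix and $R^c$ for a complement. The first $p$ rows of $B$ are
identified with the rows of $C$, and in a submatrix of $C$ the row set is intersected
with $\{1,\dots,p\}$. Unlabelled norms are $2$-norms.

If $\cA(B)(s,x)=0$, then $\|r\|^2=s^\top\Sigma s=-s^\top Bx=0$. Hence
\begin{equation}\label{eq:null}
\ker\cA(B)=\{(\lambda,0,x):\ C^\top\lambda=0,\ Bx=0\}.
\end{equation}
By symmetry, the system $\cA(B)(s,x)=(f,g)$ is solvable if and only if
$f_{1:p}\in\range(C)$ and $g\in\range(B^\top)$. The part $r$ of a solution is unique.

\subsection{Well-posed linear functions}

We first find the coordinates that can occur in a null vector after a small
perturbation. For a matrix $X$ and a set $Q$ of columns, let $\Gamma_X(Q)$ be the set
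of rows that have a nonzero entry in $Q$.

\begin{definition}
Let $J_0=\emptyset$. Obtain $J_{t+1}$ from $J_t$ by adding the supports of all null
vectors of $X[\Gamma_X(J_t)^c,J_t^c]$. The set at which this sequence becomes
constant is the \emph{null closure} $\cl(X)$. (For a matrix with no rows, every
vector is a null vector.)
\end{definition}

For generic nonzero entries, $\cl(X)$ is the column set of the underdetermined block
in the Dulmage--Mendelsohn decomposition \cite{DM}. In general it depends on the
values of the entries as well.

\begin{lemma}\label{lem:cl}
Let $J=\cl(X)$ and $U=\Gamma_X(J)$.
\begin{enumerate}
\item[(a)] For every perturbation $\tilde X$ near $X$, we have $\tilde X[U^c,J]=0$,
and $\tilde X[U^c,J^c]$ has full column rank. Hence every null vector of $\tilde X$
vanishes outside $J$.
\item[(b)] There are arbitrarily small perturbations of the block $X[U,J]$ after
which $X$ has a null vector with support exactly $J$.
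\item[(c)] For each $c\in\R^U$ there are arbitrarily small perturbations of $X[U,J]$
whose range contains $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds for $X$ because the sequence has stopped, and full column rank is an
open condition.

For (b) we use induction on $t$. Suppose that $X_t$ is a small perturbation of $X$ in
the columns $J_t$, with a null vector $v$ of support $J_t$. Take a null vector of
$X[\Gamma_X(J_t)^c,J_t^c]$ with support $J_{t+1}\setminus J_t$, and extend it by zero
to a vector $w$. Then $X_tw=Xw$ is supported in $\Gamma_X(J_t)$. For each row $i$ of
this set choose $j(i)\in J_t$ with $X_{i,j(i)}\ne0$, and subtract
$\tau(Xw)_i/v_{j(i)}$ from that entry of $X_t$. The new matrix annihilates
$v+\tau w$, whose support is $J_{t+1}$, and $\tau\ne0$ can be arbitrarily small.

For (c), start from the matrix and the vector $v$ in (b). For each $i\in U$ add
$\tau c_i/v_{j(i)}$ to one nonzero entry $(i,j(i))$ with $j(i)\in J$. The new block
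maps $v_J/\tau$ to $c$.
\end{proof}

From now on we fix the four sets
\[
J=\cl(B),\qquad U=\Gamma_B(J),\qquad W=\cl(C^\top),\qquad V=\Gamma_{C^\top}(W).
\]
Thus $J$ and $V$ are sets of columns, $U$ is a set of rows of $B$, and $W$ is a set
of rows of $C$. We call $Lx$ \emph{well posed} if, for every sufficiently small
perturbation of $(B,h)$, the constraints are consistent and all solutions of LSE give
the same value of $Lx$. This is a robust form of estimability in the sense of linear
models \cite{Rao}.

\begin{lemma}\label{lem:well}
$Lx$ is well posed if and only if $d_W=0$ and $L[:,J]=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cl}(a), the null vectors of $\tilde C^\top$ are supported in $W$ and
those of $\tB$ in $J$. So the conditions are sufficient.

Let $d_W\ne0$. By Lemma~\ref{lem:cl}(b) there is $\tilde C$ arbitrarily near $C$ with
a left null vector $w$ of support $W$. After a small change of one nonzero entry of
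$d_W$, if needed, $w^\top\tilde d\ne0$ and the constraints are inconsistent.

Let $Le_j\ne0$ for some $j\in J$. Take $\tB$ arbitrarily near $B$ with a null vector
$v$ of support $J$. If $Lv=0$, divide column $j$ of $\tB$ by $1+\tau$, which changes
the null vector to $v+\tau v_je_j$. In either case we get a null vector not
annihilated by $L$, so $Lx$ is not well posed.
\end{proof}

Call $\bff=(f,g)\in\R^q\times\R^n$ \emph{admissible} if $f_W=0$ and $g_J=0$. For
$\by=(s,x)$, let $\by^\circ$ be obtained by setting $s_W$ and $x_J$ to zero. The next
lemma provides a substitute for $\cA(B)^{-1}$. It may be discontinuous, but it stays
bounded when the ranks change.

\begin{lemma}\label{lem:G}
For all perturbations $\tB$ in a neighbourhood of $B$ and all admissible $\bff$, the
system $\cA(\tB)\by=\bff$ is solvable, and $G_{\tB}\bff:=\by^\circ$ does not depend on
the solution. The operators $G_{\tB}$ on the space of admissible vectors are symmetric
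and uniformly bounded.
\end{lemma}

\begin{proof}
By \eqref{eq:null} and Lemma~\ref{lem:cl}(a), the null vectors of $\cA(\tB)$ are
supported in the coordinates $s_W$ and $x_J$. This gives solvability and uniqueness
of $\by^\circ$. If $\bff'$ is admissible with solution $\by'$, then
$\bff'^\top\by^\circ=\by'^\top\cA(\tB)\by=\bff^\top\by'^\circ$, so $G_{\tB}$ is
symmetric.

Let $\|\bff\|\le1$. By Lemma~\ref{lem:cl}(a) there are uniformly bounded vectors $x'$,
supported in $V^c$, and $s'=(\lambda',r')$, supported in $U^c$, with
$\tilde Cx'=f_{1:p}$ and $\tB^\top s'=g$. Then
\[
\Sigma(s-s')+\tB(x-x')=(0,c),\qquad \tB^\top(s-s')=0,
\]
with $c\in\R^m$ bounded. Multiplying the first equation by $(s-s')^\top$ gives
$\|r-r'\|\le\|c\|$, so $r$ is bounded. Finally,
\[
\tB[U^c,J^c]\,x_{J^c}=(f-\Sigma s)_{U^c},\qquad
\tilde C[W^c,V^c]^\top\lambda_{W^c}=(g-\tilde A^\top r)_{V^c}.
\]
Both matrices have uniformly bounded left inverses, which bounds $\by^\circ$.
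\end{proof}

We write $r_{\tB}(\bff)$ for the part $r$ of $G_{\tB}\bff$.

\subsection{Dual techniques for a singular augmented matrix}

For a nonzero entry $B_{ij}$ define the matrix $\cE_{ij}$ by
$\cE_{ij}(s,x)=(x_je_i,\,s_ie_j)$. Then
$\cA(B+\Delta B)=\cA(B)+\sum\Delta B_{ij}\cE_{ij}$. We call a nonzero entry
\emph{regular} if $i\notin W$ and $j\notin J$, and \emph{critical} otherwise.

Let $B'$ and $\tB$ be near $B$, let $\Delta\cA=\cA(\tB)-\cA(B')$, and let
$\cA(B')\by=\bff$ be admissible. Since $\cA(\tB)\by=\bff+\Delta\cA\,\by$, we have
\begin{equation}\label{eq:res}
G_{\tB}\bff=G_{B'}\bff-G_{\tB}\,\Delta\cA\,\by
\qquad\mbox{whenever $\Delta\cA\,\by$ is admissible.}
\end{equation}
For a regular entry, $\cE_{ij}\by=\cE_{ij}\by^\circ$ is always admissible. So if $\tB$
and $B'$ differ only in regular entries, two applications of \eqref{eq:res} give
\begin{equation}\label{eq:reg}
G_{\tB}=G_{B'}-G_{B'}\,\Delta\cA\,G_{B'}+O(\|\tB-B'\|^2),
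\end{equation}
uniformly in $B'$. The critical entries are governed by the following notions.

\begin{definition}
A vector $\by=(s,x)$ is \emph{clean} if $s_U=0$ and $x_V=0$. An admissible vector
$\bff$ is \emph{stable} if $\cA(B)\by=\bff$ has a clean solution. It is \emph{doubly
stable} if there is a clean solution $\by$ such that $\cE_{ij}\by$ is stable for
every nonzero entry $B_{ij}$.
\end{definition}

If $B_{ij}\ne0$, then $i\in W$ implies $j\in V$, and $j\in J$ implies $i\in U$. Hence
$\cE_{ij}\by$ is admissible for every clean $\by$.

We show that stability is equivalent to continuity of $G_{\tB}\bff$ at $B$, and double
stability to differentiability. The necessity proofs rest on the next lemma. It says
that arbitrarily small perturbations can switch off the equations $U$, or the
unknowns $V$.

\begin{lemma}\label{lem:red}
Let $\bff=(f,g)$ be admissible and let $\hat B$ be a perturbation near $B$.
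\begin{enumerate}
\item[(a)] Suppose $\hat B[U,J]=B[U,J]$. There is $\hat s=(\hat\lambda,\hat r)$ with
$\hat s_U=0$ and $\hat B^\top\hat s=g$ such that $r_{\tB}(\bff)=\hat r$ for some
matrices $\tB$ that are arbitrarily near $\hat B$ and differ from it only in the block
$[U,J]$.
\item[(b)] Suppose $\hat B[W,V]=B[W,V]$. There are $\hat x$ and $\hat r$ with
$\hat x_V=0$ and $\hat B\hat x=f-(0,\hat r)$ such that $r_{\tB}(\bff)=\hat r$ for some
matrices $\tB$ that are arbitrarily near $\hat B$ and differ from it only in the block
$[W,V]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the augmented system of $\hat B[U^c,J^c]$ with right-hand side
$(f_{U^c},g_{J^c})$. This matrix has full column rank. Its constraints are consistent,
because $f_{1:p}\in\range(\hat C)$ and $\hat B[U^c,J]=0$. So the system has a solution
$(s_1,x_1)$. Extend $s_1$ by zero to $\hat s$. By Lemma~\ref{lem:cl}(c) there are
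arbitrarily small perturbations of the block $[U,J]$ for which
\[
\tB[U,J]\,x_2=f_U-\hat B[U,J^c]\,x_1
\]
is solvable. The vector $\hat s$, together with $x_{J^c}=x_1$ and $x_J=x_2$, solves
$\cA(\tB)\by=\bff$.

(b) Consider the augmented system of $\hat B[W^c,V^c]$ with right-hand side
$(f_{W^c},g_{V^c})$. Its constraint matrix has full row rank. Also
$g_{V^c}\in\range(\hat B[W^c,V^c]^\top)$, because $g\in\range(\hat B^\top)$ and
$\hat B[W,V^c]=0$. Let $(s_1,x_1)$ be a solution, let $\hat r$ be the part $r$ of
$s_1$, and extend $x_1$ by zero to $\hat x$. By Lemma~\ref{lem:cl}(c) for $C^\top$,
there are arbitrarily small perturbations of the block $[W,V]$ for which
\[
\tB[W,V]^\top s_2=g_V-\hat B[W^c,V]^\top s_1
\]
is solvable. The vector $\hat x$, together with $s_{W^c}=s_1$ and $s_W=s_2$, solves
$\cA(\tB)\by=\bff$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\bff$ be admissible. If $\bff$ is stable, then
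$G_{\tB}\bff=G_B\bff+O(\|\tB-B\|)$. If $\tB\mapsto r_{\tB}(\bff)$ is continuous at $B$,
then $\bff$ is stable.
\end{lemma}

\begin{proof}
For a clean solution $\by$ and $\tB=B+\Delta B$, identity \eqref{eq:res} reads
\begin{equation}\label{eq:clean}
G_{\tB}\bff=G_B\bff-\sum_{i,j}\Delta B_{ij}\,G_{\tB}\,\cE_{ij}\by .
\end{equation}
The first claim follows from Lemma~\ref{lem:G}. For the second, apply both parts of
Lemma~\ref{lem:red} with $\hat B=B$. By continuity, both vectors $\hat r$ equal
$r_B(\bff)$. So $\hat s$ from (a) and $\hat x$ from (b) form a clean solution.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $\bff$ and $\bff'$ be admissible. If $\tB\mapsto\bff'^\top G_{\tB}\bff$ is
differentiable at $B$, then its partial derivative with respect to every critical
entry is zero.
\end{lemma}

\begin{proof}
Let $B_{ij}\ne0$ with $j\in J$, and let $\tau>0$ be small. Choose $B'$ within $\tau^2$
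of $B$ with a null vector $v$ of support $J$, and put $B_\pm=B'\pm\tau e_ie_j^\top$.
Let $\cA(B_+)(s,x)=\bff=(f,g)$. Then $0=v^\top g=v^\top B_+^\top s=\tau v_js_i$, so
$s_i=0$. It follows that $(s,\,x-2(x_j/v_j)v)$ solves the system for $B_-$. Hence
$G_{B_+}\bff=G_{B_-}\bff$. Since $B_\pm=B\pm\tau e_ie_j^\top+O(\tau^2)$, the partial
derivative vanishes.

If $i\in W$, choose $B'$ with a left null vector $w$ of support $W$ instead. Now
$0=w^\top f=w^\top(\Sigma s+B_+x)=\tau w_ix_j$, so $x_j=0$, and
$(s-2(s_i/w_i)w,\,x)$ solves the system for $B_-$. The conclusion is the same.
\end{proof}

One more fact from linear algebra is needed.

\begin{lemma}\label{lem:aux}
Let $c\in\range(X)$ and $R=\{i:e_i\notin\range(X)\}$. Let $Q$ be a set of columns, each
with a nonzero entry in some row of $R$. Suppose that no solution of $Xy=c$ has
$y_Q=0$. Then there is $c_0>0$ such that, for all small $\e>0$, some perturbation
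$\hat X=X+O(\e)$ of the columns $Q$ satisfies
$\operatorname{dist}(c,\range(\hat X))\ge c_0\e$.
\end{lemma}

\begin{proof}
Since $c\notin\range(X[:,Q^c])$, there is $\beta$ such that $\beta^\top c=1$ and
$\alpha=X^\top\beta$ is supported in $Q$. Let $w$ be a left null vector of $X$ with
support $R$, and put $\hat w=w+\e\beta$. For each $j\in Q$ choose $i(j)\in R$ with
$X_{i(j),j}\ne0$, and subtract $\e\alpha_j/\hat w_{i(j)}$ from that entry. Then
$\hat X^\top\hat w=0$ and $\hat w^\top c=\e$. So the distance is at least
$\e/\|\hat w\|$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $\bff$ be admissible. If $\bff$ is doubly stable, then $\tB\mapsto G_{\tB}\bff$ is
differentiable at $B$. If $\tB\mapsto r_{\tB}(\bff)$ is differentiable at $B$, then
$\bff$ is doubly stable.
\end{lemma}

\begin{proof}
If $\bff$ is doubly stable, Lemma~\ref{lem:cont} lets us replace $G_{\tB}$ by $G_B$ on
the right of \eqref{eq:clean}, with error $O(\|\Delta B\|^2)$. This proves the first
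claim.

Now let $r_{\tB}(\bff)$ be differentiable at $B$, with $\bff=(f,g)$. By
Lemma~\ref{lem:cont} there is a clean solution $\by=(s,x)$, $s=(\lambda,r)$. By
Lemma~\ref{lem:crit},
\begin{equation}\label{eq:flat}
r_{\tB}(\bff)=r+o(\|\tB-B\|)\qquad\mbox{if only critical entries are changed.}
\end{equation}
We treat the regular entries first. Then we adjust $x$ and $\lambda$, which occur in
separate equations, to deal with the critical entries.

\emph{Regular entries.} Here $\bff'=\cE_{ij}\by=\cE_{ij}G_B\bff$ does not depend on the
choice of $\by$. Let $B'\to B$ and put $\tau=\|B'-B\|^{1/2}$. By \eqref{eq:reg} and
$G_{B'}\bff=G_B\bff+O(\tau^2)$,
\[
\tau^{-1}\bigl(r_{B'+\tau e_ie_j^\top}(\bff)-r_{B'}(\bff)\bigr)=-r_{B'}(\bff')+O(\tau).
\]
The left side tends to the partial derivative at $B$, which is $-r_B(\bff')$ by
\eqref{eq:reg}. So $r_{B'}(\bff')\to r_B(\bff')$, and $\bff'$ is stable by
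Lemma~\ref{lem:cont}.

\emph{Entries with $j\in J$.} Put $X=B[W^c,V^c]$ and $c=(f-\Sigma s)_{W^c}=Xx_{V^c}$.
Define $R$ as in Lemma~\ref{lem:aux}, and let $Q$ consist of the columns in
$J\setminus V$ with a nonzero entry in a row of $R$. Suppose that no solution of
$Xy=c$ vanishes on $Q$. Let $\hat B$ be $B$ with $X$ replaced by the matrix $\hat X$ of
Lemma~\ref{lem:aux}. Lemma~\ref{lem:red}(b) gives $\tB$ within $\e^2$ of $\hat B$ such
that
\[
\bigl(f-(0,r_{\tB}(\bff))\bigr)_{W^c}\in\range(\hat X).
\]
Only critical entries have been changed, so this vector is $c+o(\e)$ by
\eqref{eq:flat}. That contradicts Lemma~\ref{lem:aux}. We may therefore choose $x$ with
$x_V=0$ and $x_Q=0$.

Let $B_{ij}\ne0$ with $j\in J$. Then $s_i=0$, so $\cE_{ij}\by=x_j(e_i,0)$. If
$x_j\ne0$, then $j\notin V\cup Q$, and hence $i\notin W\cup R$. Thus $e_i=Bx'$ for some
$x'$ with $x'_V=0$, and $(e_i,0)=\cA(B)(0,x')$ is stable.

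\emph{Entries with $i\in W$.} Put $X'=C[U^c,J^c]^\top$ and
$c'=(g-A^\top r)_{J^c}=X'\lambda_{U^c}$. Define $R'\subseteq J^c$ from $X'$ as in
Lemma~\ref{lem:aux}. Let $Q'$ consist of the constraints in $W\setminus U$ with a
nonzero entry in a column of $R'$. Suppose that no solution of $X'y=c'$ vanishes on
$Q'$. Form $\hat B$ from the matrix $\hat X'$ of Lemma~\ref{lem:aux}.
Lemma~\ref{lem:red}(a) gives $\tB$ within $\e^2$ of $\hat B$ with
$(g-A^\top r_{\tB}(\bff))_{J^c}\in\range(\hat X')$. This vector is $c'+o(\e)$ by
\eqref{eq:flat}, again a contradiction. We may therefore choose $\lambda$ vanishing on
$U$ and on $Q'$.

Let $B_{ij}\ne0$ with $i\in W$. Then $x_j=0$, so $\cE_{ij}\by=\lambda_i(0,e_j)$. If
$\lambda_i\ne0$, then $i\notin U\cup Q'$, and hence $j\notin J\cup R'$. Thus
$e_j=C^\top\lambda'$ for some $\lambda'$ vanishing on $U$, and
$(0,e_j)=\cA(B)(\lambda',0,0)$ is stable.

With these choices $\cE_{ij}\by$ is stable for every nonzero entry.
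\end{proof}

\subsection{Deriving condition number expressions}

We collect some identities that hold for all data. Let $\cG=[\,C_A^\dagger\ \ \cK\,]$,
so that \eqref{eq:x} is $x=\cG h$. The minimum norm property gives
$\range(\cG)\subseteq\range(B^\top)$ and $\cG B=B^\dagger B$. Also $C\cK=0$ and
$A\cK\cK^\top=\cK^\top$. The residual $r=b-Ax$ satisfies $\cP A^\top r=0$, and so
$r^\top A\cK=0$. For $u\in\R^n$ put
\begin{equation}\label{eq:szy}
\lambda=-(AC^\dagger)^\top r=-(AC_A^\dagger)^\top r,\qquad s=(\lambda,r),\qquad
z=\cG^\top u,\qquad y=-\cK\cK^\top u .
\end{equation}
Then
\begin{equation}\label{eq:dual}
B^\top s=0,\qquad \Sigma z+By=0,\qquad B^\top z=B^\dagger Bu .
\end{equation}
Let $A^\circ$ and $C^\circ$ be $A$ and $C$ with the critical entries replaced by zero.
These two matrices serve only as weights: $M$, $N$, $\cK$ and $C_A^\dagger$ are still
formed from the original data.

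\begin{theorem}\label{thm:main}
Let $A$ and $C$ have arbitrary ranks, and let $L[:,J]=0$. For every $b$, every $d$ with
$d_W=0$, and every norm $\|\cdot\|_\cY$,
\begin{equation}\label{eq:main}
\kappa\ \ge\ \kappa^\circ:=
\left\|[\,MD_{A^\circ}\ \ ND_{C^\circ}\ \ \cK D_b\ \ C_A^\dagger D_d\,]^\top
L^\top\right\|_{\cY^*,1},
\end{equation}
with equality whenever $\Psi$ is differentiable at $(B,h)$. Let
$u_1^\top,\dots,u_k^\top$ be the rows of $L$. Exactly one of the following cases
occurs, and its conclusion holds for every $d$ with $d_W=0$.
\begin{enumerate}
\item[(a)] All the vectors $(0,u_l)$ are doubly stable. Then $\Psi$ is differentiable
and $\kappa=\kappa^\circ$ for every $b$.
\item[(b)] All of them are stable, but not all are doubly stable. Then $\kappa<\infty$
for every $b$, but $\Psi$ is not differentiable for any $b$ outside an affine
hyperplane.
\item[(c)] One of them is not stable. Then $\Psi$ is discontinuous and $\kappa=\infty$
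for every $b$ outside an affine hyperplane.
\end{enumerate}
For rational $A$, $C$ and $L$, the sets $J$ and $W$ and the case can be determined in
polynomial time.
\end{theorem}

\begin{proof}
Let $\xi\in\R^k$ and $u=L^\top\xi$. The vectors $(0,u)$ and $(\tilde h,0)$ are
admissible. By Lemmas~\ref{lem:well} and \ref{lem:G}, near the data we have
\begin{equation}\label{eq:psi}
\xi^\top\Psi(\tB,\tilde h)=(0,u)^\top G_{\tB}(\tilde h,0)=(\tilde h,0)^\top G_{\tB}(0,u).
\end{equation}
Here $u\in\range(B^\top)$. So by \eqref{eq:dual}, the vectors $(s,x)$ and $(z,y)$ of
\eqref{eq:x} and \eqref{eq:szy} solve the augmented system with right-hand sides
$(h,0)$ and $(0,u)$.

Perturb only $h$ and the regular entries. By \eqref{eq:reg}, this restriction of
\eqref{eq:psi} is differentiable, with derivative
\[
z^\top\Delta h-\sum_{(i,j)\ \rm regular}\Delta B_{ij}\,(z_ix_j+s_iy_j).
\]
As in \cite{BG,Diao}, we maximize first over the signs of the perturbations and then
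over $\xi$. The condition number of the restriction is
\begin{equation}\label{eq:sum}
\max_{\|\xi\|_{\cY^*}=1}\Bigl(|z|^\top|h|+
\sum_{(i,j)\ \rm regular}|B_{ij}|\,|z_ix_j+s_iy_j|\Bigr).
\end{equation}
By \eqref{eq:szy}, the component of $M^\top u$ or $N^\top u$ that belongs to the entry
$B_{ij}$ is $\mp(z_ix_j+s_iy_j)$. Hence \eqref{eq:sum} equals $\kappa^\circ$, and
$\kappa\ge\kappa^\circ$. If $\Psi$ is differentiable, its remaining partial derivatives
vanish by Lemma~\ref{lem:crit}, so $\kappa=\kappa^\circ$.

Case (a) follows from \eqref{eq:psi} and Lemma~\ref{lem:diff}. Finiteness in case (b)
follows from \eqref{eq:psi} and Lemma~\ref{lem:cont}.

Since $\Psi$ is linear in $h$, the vectors $h$ with $h_W=0$ for which
$\tB\mapsto\Psi(\tB,h)$ is continuous at $B$ form a linear subspace. Suppose that it
contains every $h=(0,b)$. Then each $r_{\tB}(0,u_l)$ is continuous by \eqref{eq:psi},
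and each $(0,u_l)$ is stable by Lemma~\ref{lem:cont}. In case (c) the subspace
therefore does not contain $\{0\}\times\R^m$. So for fixed $d$, its members have $b$ in
an affine hyperplane. This proves (c). The same argument, with differentiability and
Lemma~\ref{lem:diff}, completes (b).

Finally, $J$ and $W$ require at most $n+1$ and $p+1$ null space computations for
submatrices of the data. The stable vectors form the range of a set of columns of
$\cA(B)$. Stability and double stability are thus questions of solvability for linear
systems of polynomial size.
\end{proof}

The usual choices of the norm in the solution space give the following expressions.

\begin{corollary}\label{cor:inf}
Let $Lx$ be well posed, and let $\Psi$ be differentiable at the data, as it is in case
(a). Put
\[
\chi=|LM|\vect(|A^\circ|)+|LN|\vect(|C^\circ|)+|L\cK||b|+|LC_A^\dagger||d|.
\]
If $Lx\ne0$, the relative mixed condition number is $\|\chi\|_\infty/\|Lx\|_\infty$. If
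$Lx$ has no zero component, the componentwise condition number is
$\|D_{Lx}^{-1}\chi\|_\infty$.
\end{corollary}

\begin{proof}
Use \eqref{eq:main} with the norms $\|v\|_\infty/\|Lx\|_\infty$ and
$\|D_{Lx}^{-1}v\|_\infty$, together with $\|X^\top\|_1=\|X\|_\infty$.
\end{proof}

\begin{remark}
Under \eqref{eq:rank} the sets $J,U,W,V$ are empty and every vector is doubly stable.
Case (a) is then \eqref{eq:diao}.
\end{remark}

\begin{remark}
The exceptional hyperplane in case (c) cannot be omitted. If $(h,0)$ is stable, then
\eqref{eq:psi} and Lemma~\ref{lem:cont} give $\kappa<\infty$ for every $L$ with
$L[:,J]=0$. This happens, for instance, when $C$ has full row rank and the residual is
zero.
\end{remark}

If $Lx$ is not well posed, the particular choice \eqref{eq:x} matters. We now treat
this situation for $L=I_n$, and more generally for nonsingular $L$. The \emph{term
rank} of a matrix is the largest rank of a matrix with the same zero pattern. The
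first part of the next theorem is a constant rank computation in the manner of Golub
and Pereyra \cite{GP}. Besides \eqref{eq:szy}, it uses
\[
\rho=(d-Cx,\,0)\in\R^q,\qquad \mu=(B^\dagger)^\top x,\qquad
y'=C^\dagger z_{1:p},\qquad \omega=(I_n-B^\dagger B)u .
\]

\begin{theorem}\label{thm:min}
If the ranks of $C$ and $B$ both equal their term ranks, then $\Psi$ is differentiable
for all $L$ and $h$, and, with $u=L^\top\xi$,
\[
\kappa=\max_{\|\xi\|_{\cY^*}=1}\Bigl(|z|^\top|h|+\sum_{i,j}|B_{ij}|\,
\bigl|z_ix_j+s_iy_j-\rho_iy'_j-\mu_i\omega_j\bigr|\Bigr).
\]
If one of these two equalities fails and $L$ is square and nonsingular, then
$\kappa=\infty$ for all $h$ outside a proper subspace of $\R^q$.
\end{theorem}

\begin{proof}
In the first case the ranks of $\tilde C$ and $\tB$ are constant near the data. So is
$\rank(\tilde A\tilde\cP)=\rank(\tB)-\rank(\tilde C)$. All the Moore--Penrose inverses
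involved are therefore continuous \cite{GP}, and so are the perturbed vectors
$\tilde x,\tilde s,\tilde\rho,\tilde\mu$. These satisfy
\[
\tB\tilde x=\tilde h-\tilde\rho-\Sigma\tilde s,\qquad
\tB^\top\tilde s=\tB^\top\tilde\rho=0,\qquad \tilde x=\tB^\top\tilde\mu .
\]
We have $u=B^\top z+\omega$, $B\omega=0$, $\Sigma z=-By$ and $z_{1:p}=Cy'$. Hence
\[
\omega^\top\tilde x=\tilde\mu^\top\Delta B\,\omega,\qquad
z^\top\tilde\rho=-\tilde\rho^\top\Delta B\,y',\qquad
z^\top\Sigma\tilde s=\tilde s^\top\Delta B\,y .
\]
Insert these in
$u^\top\tilde x=\omega^\top\tilde x+z^\top\tB\tilde x-z^\top\Delta B\,\tilde x$ and
subtract $u^\top x=z^\top h$. This gives
\[
u^\top(\tilde x-x)=z^\top\Delta h-\sum_{i,j}\Delta B_{ij}
\bigl(z_i\tilde x_j+\tilde s_iy_j-\tilde\rho_iy'_j-\tilde\mu_i\omega_j\bigr).
\]
By continuity, $\Psi$ is differentiable, and its derivative is obtained by dropping the
tildes. Maximizing over the signs and over $\xi$ gives the formula.

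For the second claim, the vectors $h$ for which $\tB\mapsto\tilde\cG h$ is continuous
at $B$ form a subspace, and $\kappa=\infty$ outside it. Suppose it is all of $\R^q$.
Then $\tilde\cG$ is continuous at $B$. So the integers
$\rank(\tB)=\trace(\tilde\cG\tB)$ and
$\rank(\tilde C)=\trace(\tilde C\tilde C_{\tilde A}^\dagger)$ are constant near $B$. A
minor that is not identically zero on a zero pattern cannot vanish on an open subset
of it. Both ranks therefore equal the term ranks.
\end{proof}

\subsection{Condition estimations}

In case (a) of Theorem~\ref{thm:main}, each component of $\chi$ in
Corollary~\ref{cor:inf} is one sum of the form \eqref{eq:sum}, and it is easily
evaluated. In case (b) we know only that $\kappa^\circ\le\kappa<\infty$. We now show
that no efficient estimator can close this gap, even roughly, unless P${}={}$NP. The
reduction uses a shifted subset sum to hide a nearly singular subsystem, an idea we
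take from the work of Khachiyan \cite{Kh} and Tun\c{c}el \cite{Tu} on extremal
submatrices. In our setting the subsystem is selected by an arbitrarily small
perturbation.

\begin{theorem}\label{thm:hard}
Fix a positive integer $c$. For rational data in case (b) of Theorem~\ref{thm:main}, it
is NP-hard to compute a number in the interval $[\kappa,\,2^{n^c}\kappa]$. This holds
already for $p=0$, $L=e_n^\top$ and $Lx=1$, with the absolute value as the norm.
\end{theorem}

\begin{proof}
Given positive integers $a_1,\dots,a_l$ and $T$, it is NP-complete to decide whether
$\sum_{i\in S}a_i=T$ for some $S$ \cite{GJ}. Put
\[
\sigma=\sum_{i=1}^l a_i,\qquad n=5l+3,\qquad \delta=\frac{2^{-n^c}}{17\sigma},\qquad
\eta=\frac{\delta}{6\sigma(l+1)} .
\]
Let $\Phi$ be the set of the $2l$ linear forms $x_i$ and $x_i-x_0$, $1\le i\le l$. The
unknowns are $x_0,\dots,x_l$, a pair $\nu_\varphi,\nu'_\varphi$ for each
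$\varphi\in\Phi$, and $\zeta_1,\zeta_2$. The output is $\zeta_2$. The rows of the least
squares problem are
\begin{align*}
&\eta x_i=0\quad(0\le i\le l), &&\textstyle\sum_{i=1}^l a_ix_i-(T-\delta)x_0=1,\\
&\nu_\varphi+\nu'_\varphi+\varphi(x)=0, &&\nu_\varphi+\nu'_\varphi=0\quad(\varphi\in\Phi),\\
&\zeta_1-x_0=0, &&\zeta_2+\zeta_1-x_0=1 .
\end{align*}
These data have polynomial size. The last two equations hold exactly at any solution,
so $\zeta_2=1$.

\emph{The problem is in case (b).} The set $J$ consists of the columns
$\nu_\varphi,\nu'_\varphi$, and $U$ consists of the equations containing them. Take
$z=(-1,1)$ on the last two equations, $y=(1,-2)$ on $(\zeta_1,\zeta_2)$, and zero
elsewhere. This is a clean solution for $(0,e_n)$, so $(0,e_n)$ is stable. For the
regular entry of $x_0$ in the last equation, $\cE_{ij}(z,y)=(0,e_{x_0})$. A clean
solution $(z',y')$ for this vector has $Ay'=-z'$ vanishing on $U$. So $\varphi(y')=0$
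for all $\varphi$, and $y'$ vanishes on $x_0,\dots,x_l$. Then $z'$ is supported on the
last two equations, and the columns $\zeta_1,\zeta_2$ force $z'=0$. This contradicts
$A^\top z'=e_{x_0}$. Hence $(0,e_n)$ is not doubly stable.

\emph{The value of $\kappa$.} Consider a componentwise perturbation of size $\e$, and
minimize over $\nu_\varphi,\nu'_\varphi$. If their perturbed $2\times2$ block is
nonsingular, the two equations contribute nothing. If it is singular, its unit left
null vector is $(1,-1)/\sqrt2+O(\e)$, and they contribute $\frac12\varphi(x)^2$ up to
$O(\e)$ changes of the coefficients. Let $\Omega\subseteq\Phi$ be the set of singular
blocks. Every $\Omega$ occurs for every $\e>0$. The perturbed value of $x_0$ is
$x_0^\Omega+O(\e)$, where $x^\Omega$ minimizes the strictly convex function
\[
F_\Omega(x)=\eta^2\|x\|^2+\Bigl(\sum_{i=1}^l a_ix_i-(T-\delta)x_0-1\Bigr)^2
+\frac12\sum_{\varphi\in\Omega}\varphi(x)^2 .
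\]
The last two perturbed equations also hold exactly. They contain six nonzero data
entries. Numbering the relative perturbations $\theta_1,\dots,\theta_6\in[-\e,\e]$
suitably, we get
\[
\tilde\zeta_2=1+\theta_1-\theta_2+(\theta_3-\theta_4+\theta_5-\theta_6)\,x_0^\Omega+O(\e^2).
\]
Therefore $\kappa=2+4\max_\Omega|x_0^\Omega|$.

\emph{The gap.} We always have $F_\Omega(x^\Omega)\le F_\Omega(0)=1$. If $\Omega$
contains both forms with some index $i$, then $|x_0^\Omega|\le2\sqrt2$. If it contains
neither form with some index $i$, then $F_\Omega(e_i/a_i)\le\eta^2$, so
$|x_0^\Omega|\le1$. Otherwise there is a set $S$ such that $\Omega$ consists of
$x_i-x_0$ for $i\in S$ and $x_i$ for $i\notin S$. Then
$F_\Omega(x^\Omega)\le\vartheta^2$ implies
\begin{equation}\label{eq:gap}
\Bigl|\Bigl(\sum_{i\in S}a_i-T+\delta\Bigr)x_0^\Omega-1\Bigr|
\le(1+\sqrt2\,\sigma)\vartheta\le3\sigma\vartheta .
\end{equation}

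If no subset has sum $T$, the coefficient of $x_0^\Omega$ in \eqref{eq:gap} has modulus
at least $1/2$. Taking $\vartheta=1$ gives $|x_0^\Omega|\le8\sigma$ for all $\Omega$,
so $\kappa\le34\sigma$.

If $S$ has sum $T$, evaluate $F_\Omega$ at the point with $x_i=1/\delta$ for
$i\in S\cup\{0\}$ and $x_i=0$ otherwise. The value is at most
$\eta^2(l+1)/\delta^2\le(6\sigma)^{-2}$. Now \eqref{eq:gap} gives
$x_0^\Omega\ge1/(2\delta)$, so $\kappa>2/\delta=34\sigma\,2^{n^c}$.

A number in $[\kappa,2^{n^c}\kappa]$ therefore decides the subset sum problem.
\end{proof}

\section{Numerical examples}\label{sec:ex}

The following examples are small enough to be evaluated exactly, so no floating point
computation is involved. In each of them an arbitrarily small perturbation can
increase a rank. The norm on the output is the absolute value, and
Table~\ref{tab} collects the results.

\begin{example}\label{ex:1}
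Let $p=0$, $L=e_1^\top$, $\theta\in\{1,2\}$ and
\[
A=\begin{bmatrix}1&0&0&0\\1&1&1&1\\0&0&1&\theta\\0&0&1&\theta\end{bmatrix}.
\]
Here $J=U=\{2,3,4\}$. For $\theta=1$, column $2$ enters $J$ only at the second step.
Thus $x_2$ is the same for all solutions of the given problem, and yet it is not well
posed.

The pair $z=e_1$, $y=(-1,1,0,0)^\top$ is a clean solution for $(0,e_1)$. The nonzero
vectors $\cE_{ij}(z,y)$ are $(-e_1,e_1)=\cA(B)(e_1,2y)$ and
$\pm(e_2,0)=\pm\cA(B)(0,e_2)$. They are stable, so we are in case (a), and
$\kappa=\kappa^\circ=2|b_1|$.

For $\theta=2$ we have $-\cK\cK^\top e_1=(-1,\frac56,\frac13,-\frac16)^\top$ and
$r=\frac12(b_3-b_4)(0,0,1,-1)^\top$. The unmodified formula \eqref{eq:diao} gives the
wrong value $2|b_1|+\frac23|b_3-b_4|$. So the critical entries must be removed from the
weights.
\end{example}

\begin{example}\label{ex:2}
Let $p=0$, $L=e_1^\top$ and
\[
A=\begin{bmatrix}1&0&0\\1&1&1\\\theta&1&1\end{bmatrix}.
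\]
Then $J=U=\{2,3\}$, and $(0,e_1)$ is stable exactly when $\theta=1$. If the perturbed
trailing $2\times2$ block is nonsingular, then $\tilde x_1=\tilde b_1/\tilde a_{11}$.

For $\theta\ne1$ the unperturbed value is
\[
x_1=\frac{2b_1+(1-\theta)(b_2-b_3)}{2+(1-\theta)^2}.
\]
Hence $\kappa=\infty$ off the hyperplane $b_2-b_3=(1-\theta)b_1$.

For $\theta=1$, a singular perturbed block has a left null vector $(1,-t)$ with
$|t-1|\le2\e+O(\e^2)$, and
\[
\tilde x_1=\tilde b_1/\tilde a_{11}+\tfrac12(\tilde a_{21}-t\tilde a_{31})(b_2-b_3)+O(\e^2).
\]
The extreme values of $t$ are attained, so $\kappa=2|b_1|+2|b_2-b_3|$. This exceeds
$\kappa^\circ$ when $b_2\ne b_3$.
\end{example}

\begin{example}\label{ex:3}
Let $A=I_2$, $C=\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$ and $d=0$.
Then $J=\emptyset$ and $W=V=\{1,2\}$. Every $Lx$ is well posed, but $(0,u)$ is stable
only when $u_1=u_2$. A nonsingular $\tilde C$ gives $\tilde x=0$. A singular one gives
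$\tilde x_1+t\tilde x_2=0$, with $|t-1|\le2\e+O(\e^2)$ and
$\tilde x_2=\frac12(b_2-b_1)+O(\e)$. So $x_1+x_2$ has condition number $|b_1-b_2|$,
while $x_1$ has an infinite condition number unless $b_1=b_2$.
\end{example}

\begin{table}[ht]
\centering
\caption{The three cases of Theorem~\ref{thm:main}. The infinite values hold outside
the hyperplanes given in the text.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Data & Case & $\kappa^\circ$ & $\kappa$\\
\midrule
Example~\ref{ex:1} & (a) & $2|b_1|$ & $2|b_1|$\\
Example~\ref{ex:2}, $\theta=1$ & (b) & $2|b_1|+|b_2-b_3|$ & $2|b_1|+2|b_2-b_3|$\\
Example~\ref{ex:2}, $\theta\ne1$ & (c) & finite & $\infty$\\
Example~\ref{ex:3}, $L=[1\ \ 1]$ & (b) & $0$ & $|b_1-b_2|$\\
Example~\ref{ex:3}, $L=[1\ \ 0]$ & (c) & finite & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:con}

For a well-posed linear function of the LSE solution, the rank conditions can be
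dropped. Formula \eqref{eq:main} is exact at every point of differentiability. Linear
systems decide whether differentiability, or finiteness of the condition number, holds
for all well-posed right-hand sides. Between these two properties lies a class of
problems whose condition numbers are finite but NP-hard to approximate.

Three questions remain open here. We have not classified the individual right-hand
sides on the exceptional hyperplanes in Theorem~\ref{thm:main}. We have not treated
$\Psi$ when $Lx$ is not well posed, $L$ has a nontrivial kernel, and one of the ranks
is below its term rank. Finally, the sets $J$ and $W$ depend on exact rank decisions,
and we have not studied their computation in floating point arithmetic.

\begin{thebibliography}{99}
\bibitem{AK} S.S. Ahmad and P. Khatun, Condition numbers for the Moore--Penrose inverse
and the least squares problem involving rank-structured matrices, arXiv:2306.12177.
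\bibitem{BG} M. Baboulin and S. Gratton, Using dual techniques to derive componentwise
and mixed condition numbers for a linear function of a linear least squares solution,
BIT 49 (2009), 3--19.
\bibitem{Bjorck} \AA. Bj\"orck, Numerical Methods for Least Squares Problems, SIAM, 1996.
\bibitem{CoxHigham} A.J. Cox and N.J. Higham, Accuracy and stability of the null space
method for solving the equality constrained least squares problem, BIT 39 (1999), 34--50.
\bibitem{CDW} F. Cucker, H. Diao and Y. Wei, On mixed and componentwise condition numbers
for Moore--Penrose inverse and linear least squares problems, Math. Comp. 76 (2007),
947--963.
\bibitem{DV} N. Dewaele and N. Vannieuwenhoven, Which constraints of a numerical problem
cause ill-conditioning?, arXiv:2305.11547.
\bibitem{Diao} H.-A. Diao, Mixed and componentwise condition numbers for a linear function
of the solution of the linear least squares problem with equality constrains,
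arXiv:1612.03645.
\bibitem{DM} A.L. Dulmage and N.S. Mendelsohn, Coverings of bipartite graphs, Canad. J.
Math. 10 (1958), 517--534.
\bibitem{Elden} L. Eld\'en, Perturbation theory for the least squares problem with linear
equality constraints, SIAM J. Numer. Anal. 17 (1980), 338--350.
\bibitem{GJ} M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{GK} I. Gohberg and I. Koltracht, Mixed, componentwise, and structured condition
numbers, SIAM J. Matrix Anal. Appl. 14 (1993), 688--704.
\bibitem{GP} G.H. Golub and V. Pereyra, The differentiation of pseudo-inverses and
nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973),
413--432.
\bibitem{Kh} L. Khachiyan, On the complexity of approximating extremal determinants in
matrices, J. Complexity 11 (1995), 138--153.
\bibitem{Rao} C.R. Rao, Linear Statistical Inference and Its Applications, 2nd ed., Wiley,
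1973.
\bibitem{Rice} J.R. Rice, A theory of condition, SIAM J. Numer. Anal. 3 (1966), 287--310.
\bibitem{Skeel} R.D. Skeel, Scaling for numerical stability in Gaussian elimination,
J. ACM 26 (1979), 494--526.
\bibitem{Tu} L. Tun\c{c}el, Approximating the complexity measure of Vavasis--Ye algorithm
is NP-hard, Math. Program. 86 (1999), 219--223.
\bibitem{WLY} S. Wang, H. Li and H. Yang, On the condition number theory of the equality
constrained indefinite least squares problem, arXiv:1611.05949.
\bibitem{Wei} M. Wei, Perturbation theory for the rank-deficient equality constrained
least squares problem, SIAM J. Numer. Anal. 29 (1992), 1462--1481.
\bibitem{Zeng} Z. Zeng, On the sensitivity of singular and ill-conditioned linear systems,
arXiv:2102.09739.
\end{thebibliography}

\end{document}
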